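# Bayes estimates for nonparametric regression: mixtures decide consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is observed together with a sequence of binary covariates. Its conditional law belongs to a known family, and depends on the covariates through an unknown function $f$. Diaconis and Freedman (1998) proved consistency for normal responses, hierarchical normal priors and a balanced design. They proposed an explanation: mixtures of the response laws fall outside the family. We prove this for every dominated family and every prior with $f$ in its Kullback–Leibler support. The greatest distance from $f$ at which such a posterior can settle is computed exactly, which gives a necessary and sufficient condition for all these priors to be consistent. With normal errors, hierarchical priors whose step heights have full support and finite variance are $L_2$-consistent for all $f\in L_2$ and all covariate laws. Finite variance is necessary for this with random covariates, but not with balanced ones.

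*Keywords:* Bayes estimates; consistency; hierarchical priors; mixtures; random design

## 1. Introduction

Suppose we observe independent pairs $(\xi_1,Y_1),\dots,(\xi_N,Y_N)$. Given $\xi_i=x$, the response $Y_i$ has density $f_x$, which belongs to a known family $\mathcal P$. A prior $\pi$ for the function $x\mapsto f_x$ yields a posterior $\tilde\pi_N$, and the question is whether $\tilde\pi_N$ closes in on $f$. General theorems usually make two demands. The prior should charge Kullback–Leibler neighbourhoods of $f$, and it should give very little weight to complicated functions. This paper determines exactly when the second demand can be dropped for all priors.

### 1.1. Normal regression

Let $\xi$ be a sequence of bits. *Theory $k$* asserts that the regression function depends on the first $k$ bits alone. Under this theory, let the $2^k$ heights of the function be independent with common law $G$. Mixing the theories with weights $w_k$, infinitely many of them positive, gives a hierarchical prior. The starting point is Theorem 2.1 of Diaconis and Freedman (1998).

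**Theorem 1.1** (Diaconis and Freedman). *With $N(0,1)$ errors, $G=N(0,1)$ and a balanced design, the hierarchical prior is $L_2$-consistent at every mean function in $L_2$.*

Their proof computes the predictive densities in closed form. For binary responses the corresponding statement is false: with uniform $G$, it can fail at $f\equiv\frac12$ (Diaconis and Freedman 1993; 1995). Section 1.2 of the 1998 paper traces the difference to mixtures. A mixture of Bernoulli laws stays in its family, while a non-trivial mixture of unit-variance normals does not. The authors predict consistency whenever mixtures leave the family, mention $\mathrm{Bin}(2,\theta)$ as a test case, and expect a general proof to require smoothness and integrability conditions on the family. Their Section 7 raises the question of non-normal $G$.

We give three theorems.

* Theorem 2.1 allows any family and any prior with Kullback–Leibler support. It identifies the worst possible limiting error of the posterior. In particular, it proves the prediction and its converse, without smoothness or entropy conditions.
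* Theorem 2.2 shows that for a hierarchical prior only one mixture matters, the one formed with $G$.
* Theorem 2.3 contains Theorem 1.1. It covers non-normal errors, non-normal $G$ and random covariates with any law, and gives the exact moment condition on $G$.

### 1.2. Why mixtures?

Think of a function $g$ that oscillates rapidly, taking its values near $x$ according to a law $\nu_x$ on $\mathcal P$. At a given sample size, the data from $g$ look like data from the mixtures $\int r\,\nu_x(dr)$. If these mixtures reproduce $f_x$, then $g$ can pass for $f$ while remaining far away. Otherwise, a separating hyperplane at each $x$ tells the two apart. The hyperplanes can be assembled into a single bounded statistic, which works against all distant $g$ at once. The number of alternatives is then irrelevant.

The $L_2$ topology brings a second difficulty. The posterior may put very large values on cells that hold few observations, or none. This is where random and balanced designs part company.

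### 1.3. Earlier work on Bayesian regression

Apart from the papers just mentioned, the closest work is Coram and Lalley (2006). They treat binary responses and step functions with random jump points, and prove consistency in probability at every $f\not\equiv\frac12$, for arbitrary weights with infinite support. They also explain that the general theorems require rapidly decreasing weights.

Consistency and rates under sieve or complexity conditions are given by Choi and Schervish (2007), Ghosal and van der Vaart (2007), van der Pas and Ročková (2017) and Han (2017). Convergence in the integrated $L_2$ norm, with random covariates and unbounded priors, is more delicate. Xie *et al.* (2017) and Rosa (2025) obtain rates in that norm for Gaussian process and series priors, under regularity conditions on $f$. We give no rates, but $f$ is merely square integrable and the weights are unrestricted. Our reduction of $L_2$ convergence to a bound on local averages follows Stone (1977) and Györfi *et al.* (2002, Chapter 23). Here the bound must hold for all levels simultaneously.

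### 1.4. Earlier work on weak and strong consistency

Schwartz (1965) showed that Kullback–Leibler support gives weak consistency. Section 3 uses her method, together with the treatment of exponentially small prior sets in Barron (1988). Sufficient conditions for strong consistency are in Barron *et al.* (1999), Ghosal *et al.* (1999) and Walker (2004). The first of these has a counterexample built from oscillating densities. That idea, and the binary example of Diaconis and Freedman, lie behind Section 5.

Bariletto *et al.* (2025) upgrade weak consistency to strong consistency under 'sequential identifiability', with parametric models in view. Bariletto and Walker (2026) obtain the upgrade for certain Gaussian mixtures. In analysis, it is known that weak convergence in $L_1$ becomes strong when the limit takes extreme or denting values (Visintin 1984; Balder 1986; Rzeżuchowski 1989). Proposition 4.1 is a quantitative result of that kind. We know of no earlier formula for the worst limiting error of the posterior, or of an earlier proof of the Diaconis–Freedman prediction.

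## 2. The set-up and the theorems

Let $C_\infty=\{0,1\}^\infty$, with a probability $\lambda$. A *cell* of level $k$ is obtained by fixing the first $k$ bits, and $C_k$ is the set of these cells. Responses take values in a countably generated measurable space with a $\sigma$-finite measure $\mu$. The family $\mathcal P$ is any Borel set of probability densities in $L_1(\mu)$, whose norm is written $\|\cdot\|$.

The parameter space $\Theta$ consists of the Borel maps $x\mapsto f_x$ from $C_\infty$ to $\mathcal P$, modulo $\lambda$-null sets. Put
$$d(f,g)=\int\|f_x-g_x\|\,\lambda(dx),\qquad K(f,g)=\iint f_x\log\frac{f_x}{g_x}\,d\mu\,\lambda(dx).$$
Thus $(\Theta,d)$ is a subset of the separable space $L_1(\lambda\times\mu)$. We use versions of $g_x(y)$ that are jointly measurable in $(g,x,y)$. Say that $\pi$ *supports* $f$ if $\pi\{g:K(f,g)<\varepsilon\}>0$ for all $\varepsilon>0$. Say that $\pi$ is *consistent* at $f$ if $\tilde\pi_N\{g:d(f,g)>\varepsilon\}\to0$, $P_f$-almost surely, for all $\varepsilon>0$.

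There are two designs. Unless one is named, results apply to both.

* In the *random design*, $(\xi_i,Y_i)$ is an i.i.d. sequence, and $\xi_i$ has law $\lambda$.
* In the *balanced design*, $\lambda$ is fair coin tossing and $N=2^n$. The $N$ pairs are independent, and $\xi_i$ has law $\lambda$ conditioned on the $i$th cell of level $n$. The joint law of different stages is arbitrary.

For a probability $\nu$ on $\mathcal P$, let $\bar\nu=\int r\,\nu(dr)$ be the mixture density. Define the *spread* of $p\in\mathcal P$ by
$$\sigma(p)=\lim_{\delta\downarrow0}\sigma_\delta(p),\qquad \sigma_\delta(p)=\sup\Big\{\int\|r-p\|\,\nu(dr):\ \|\bar\nu-p\|<\delta\Big\}.\tag{2.1}$$
Zero spread means that a mixture can approach $p$ only if its components do. For compact $\mathcal P$, this says just that $p$ is not a non-trivial mixture. If $\|p'-p\|<\delta$, then $\sigma_\delta(p')\le\sigma_{2\delta}(p)+\delta$. So $\sigma$ is upper semicontinuous, and we may put
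$$\Delta(f)=\int\sigma(f_x)\,\lambda(dx).$$

**Theorem 2.1.** *Let $\mathcal P$ be any family, $\pi$ any prior, and $f\in\Theta$.*

(a) *Suppose $\pi$ supports $f$. For each $\varepsilon>0$ there is a $c>0$ such that, almost surely, for all large $N$,*
$$\tilde\pi_N\{g:d(f,g)>\Delta(f)+\varepsilon\}\le e^{-cN}.$$

(b) *Suppose $\lambda$ is non-atomic, $\pi\{f\}=0$ and $0<\eta<1$. There are a prior $\rho$ on step functions and sample sizes $N_1<N_2<\cdots$ such that $\pi^*=(1-\eta)\pi+\eta\rho$ satisfies*
$$\tilde\pi^*_{N_i}\{g:d(f,g)\le\Delta(f)-\varepsilon\}\to0\quad\text{almost surely, for all }\varepsilon>0.$$

If $\pi$ supports $f$, so does $\pi^*$. The posterior in (b) then settles, along the $N_i$, at distance exactly $\Delta(f)$ from the truth.

**Corollary 2.1.** *Let $\lambda$ be non-atomic, and suppose some prior supports $f$ without having an atom there. Then all priors that support $f$ are consistent at $f$ if and only if $\sigma(f_x)=0$ for almost all $x$.*

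The spread vanishes identically for every location family, for the Poisson family, and for $\mathrm{Bin}(m,\theta)$ with $m\ge2$; see Lemma 4.2. For the Bernoulli family it is $4\theta(1-\theta)$.

Next come hierarchical priors. Let $\Theta_k$ consist of the functions that are constant on each cell of level $k$. Let $G$ be a probability on $\mathcal P$, and let $\pi_k$ be the prior on $\Theta_k$ that makes the $2^k$ heights independent with law $G$. Put
$$\pi=\sum_{k\ge0}w_k\pi_k,\qquad \sum_kw_k=1,\quad w_k>0\text{ for infinitely many }k.\tag{2.2}$$
The next theorem assumes that there are measurable functions $\phi_1,\phi_2,\dots$, bounded by 1 in absolute value, such that for $p_j,p\in\mathcal P$,
$$\int\phi_l\,p_j\,d\mu\to\int\phi_l\,p\,d\mu\ \text{ for all }l\quad\text{implies}\quad\|p_j-p\|\to0.\tag{2.3}$$
This is a form of sequential identifiability, imposed only on the response family. It holds for all families on a countable space, by Scheffé's lemma. It also holds for any family on Euclidean space within which convergence in law implies convergence in norm, such as the normals with unknown mean and variance.

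**Theorem 2.2.** *Let $\pi$ be hierarchical, as in (2.2).*

(a) *Assume (2.3), and suppose $\pi$ supports $f$. If $\lambda\{x:f_x=\bar G\}=0$, then $\pi$ is consistent at $f$. When $\lambda$ is fair coin tossing, it is enough that $f\not\equiv\bar G$.*

(b) *Suppose $\lambda$ is non-atomic, $f\equiv\bar G\in\mathcal P$ and $G\{\bar G\}=0$. For $0<\eta<1$, there are weights $w_k^*\ge(1-\eta)w_k$ whose hierarchical prior is inconsistent at $f$.*

Finally, consider the model $Y=f(\xi)+\text{error}$. Identify the density $p(\cdot-\theta)$ with $\theta$, so that $f$ is real-valued and $G$ is a law on the line. Suppose the error density is $p=e^{-V}$, where $V$ is continuous and, for some $q\ge1$ and positive $c_1,c_2$,
$$c_1|y|^q-c_2\le V(y)\le c_2(1+|y|^q).\tag{2.4}$$
Normal errors have $q=2$. Laplace and logistic errors have $q=1$. Write $\|\cdot\|_q$ for the norm of $L_q=L_q(\lambda)$.

**Theorem 2.3.** *Assume (2.2) and (2.4), and let the support of $G$ be the whole line.*

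(a) *If $\int|\theta|^q\,G(d\theta)<\infty$, then for every $\lambda$ and every $f\in L_q$,*
$$\int\|g-f\|_q^q\,\tilde\pi_N(dg)\to0\quad\text{almost surely}.$$

(b) *With the balanced design and no moment condition, $\tilde\pi_N\{\|g-f\|_q>\varepsilon\}\to0$ almost surely, for every $f\in L_q$ and $\varepsilon>0$.*

(c) *Take the random design, with $\lambda$ fair coin tossing. Suppose $\int|\theta|^q\,G(d\theta)=\infty$ and $\liminf_k2^{-k}\log(1/w_k)<\infty$. Then there are a continuous $f$ with $|f|\le1$, and sample sizes $N_j\to\infty$, such that $\tilde\pi_{N_j}\{\|g\|_q\le j\}\to0$ almost surely.*

Part (a) implies that the posterior mean converges to $f$ in $L_q$. Full support is needed already for constant $f$. The weight condition in (c) is met by $w_k\propto1/(k+1)^2$, $1/2^k$ or $1/k!$. For such weights and normal errors, Cauchy heights give $L_2$ consistency everywhere with balanced covariates, and fail to do so with random ones.

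## 3. Proofs: three preliminary lemmas

Write $\langle h,g\rangle=\iint h(x,y)g_x(y)\,\mu(dy)\lambda(dx)$. In both designs the pairs at stage $N$ are independent, and
$$E_g\Big\{\frac1N\sum_{i=1}^Nh(\xi_i,Y_i)\Big\}=\langle h,g\rangle.\tag{3.1}$$
Fix $f$. For a finite measure $\rho$ on $\Theta$, let
$$L_N(g)=\prod_{i=1}^N\frac{g_{\xi_i}(Y_i)}{f_{\xi_i}(Y_i)},\qquad R_N(\rho)=\int L_N\,d\rho.$$
If $\pi_A$ is the restriction of $\pi$ to $A$, then $\tilde\pi_N(A)=R_N(\pi_A)/R_N(\pi)$. By Fubini's theorem, any event $F$ determined by the stage-$N$ data satisfies
$$E_f\{1_FR_N(\rho)\}\le\int P_g(F)\,\rho(dg).\tag{3.2}$$

**Lemma 3.1.** *If $\langle|h|,f\rangle<\infty$, then $N^{-1}\sum_ih(\xi_i,Y_i)\to\langle h,f\rangle$ almost surely.*

*Proof.* For the random design this is the strong law. For the balanced design we truncate, as in Theorem 4.1 of Diaconis and Freedman (1998). Let $h_N=h1\{|h|\le N\}$. By (3.1), the chance that truncation alters some term is at most $N\langle1\{|h|>N\},f\rangle$. The truncated average has variance at most $\langle h_N^2,f\rangle/N$. Summed over $N=2^n$, each bound is at most $2\langle|h|,f\rangle$. Since $\langle h_N,f\rangle\to\langle h,f\rangle$, Chebyshev's inequality and Borel–Cantelli give the result. □

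**Lemma 3.2.** (a) *If $\pi$ supports $f$ and $c>0$, then almost surely $R_N(\pi)\ge e^{-cN}$ for all large $N$.*

(b) *If $\pi(B)>0$ and $K(f,g)\le\eta$ on $B$, then $P_f\{R_N(\pi)<\pi(B)e^{-t}\}\le(N\eta+1)/t$ for $t>0$.*

*Proof.* Take $B$ as in (b). By Jensen's inequality,
$$\log\pi(B)-\log R_N(\pi)\le\int-\log L_N(g)\,\pi(dg|B)=\sum_ih(\xi_i,Y_i),$$
where $h=\int\log(f/g)\,\pi(dg|B)$. We have $\langle h,f\rangle\le\eta$ and $\langle h^-,f\rangle\le1$. Taking $\eta=c/2$, part (a) follows from Lemma 3.1.

For (b), note that $E_f(\log L_N)^+\le E_fL_N\le1$. Hence $E_f(-\log L_N)^+\le N\eta+1$ on $B$, and Markov's inequality applies. □

Call a sequence of measures $\rho_N$ *negligible* if, for some $c>0$, almost surely $R_N(\rho_N)\le e^{-cN}$ for all large $N$. Finite sums of negligible sequences are negligible. If $\pi$ supports $f$, negligible parts of $\pi$ get exponentially small posterior mass, by Lemma 3.2(a).

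**Lemma 3.3.** *Let $\rho_N$ be measures of mass at most 1. They are negligible in each of the following cases.*

(a) *For some $c>0$ and all large $N$, $\rho_N(\Theta)\le e^{-cN}$.*

(b) *For some $\delta>0$ and all large $N$, there is a set $\Psi_N$ of at most $e^{N\delta^2/16}$ functions $\psi(x,y)$ with $|\psi|\le1$, such that $\rho_N$-almost every $g$ has $\langle\psi,g-f\rangle\ge\delta$ for some $\psi\in\Psi_N$.*

*At any $N$ for which the condition in (b) holds,*
$$P_f\{R_N(\rho_N)>e^{-N\delta^2/16}\}\le2e^{-N\delta^2/16}.\tag{3.3}$$

*Proof.* Case (a) follows from (3.2), Markov's inequality and Borel–Cantelli. For (b), let $F$ be the event that $N^{-1}\sum_i\psi(\xi_i,Y_i)<\langle\psi,f\rangle+\delta/2$ for all $\psi\in\Psi_N$. By (3.1) and Hoeffding's inequality,
$$P_f(F^c)\le|\Psi_N|e^{-N\delta^2/8}\le e^{-N\delta^2/16},\qquad P_g(F)\le e^{-N\delta^2/8}$$
for $\rho_N$-almost all $g$. Now (3.2) and Markov's inequality give (3.3), which is summable in $N$. □

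## 4. Arbitrary priors

The first step turns the definition of spread into a linear inequality.

**Lemma 4.1.** *For $p\in\mathcal P$ and $\varepsilon>0$, there is a bounded measurable $\phi$ with*
$$\|r-p\|\le\sigma(p)+\varepsilon+\int\phi\,(r-p)\,d\mu\qquad\text{for all }r\in\mathcal P.$$

*Proof.* Put $a=\sigma(p)+\varepsilon$, and choose $\delta$ with $\sigma_\delta(p)\le a$. Distances between densities are at most 2, so every $\nu$ satisfies
$$\int\|r-p\|\,\nu(dr)-a\le\frac2\delta\|\bar\nu-p\|.$$
As $\nu$ varies, the points $(\bar\nu-p,\ \int\|r-p\|\,d\nu-a)$ form a convex set in $L_1(\mu)\times\mathbb R$. This set misses the open convex cone $\{(u,t):t>2\|u\|/\delta\}$. By the Hahn–Banach theorem, some continuous linear functional is positive on the cone and non-positive on the set. The cone contains $(0,1)$, so the functional can be normalized to $t-\int\phi u\,d\mu$, with $\phi$ bounded. Take $\nu$ to be point mass at $r$. □

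**Proposition 4.1.** *For $f\in\Theta$ and $\varepsilon>0$, there is a bounded measurable $\psi$ with*
$$d(f,g)\le\Delta(f)+5\varepsilon+\langle\psi,g-f\rangle\qquad\text{for all }g\in\Theta.$$

*Proof.* Split $\mathcal P$ into finitely many Borel sets, on each of which $\sigma$ varies by at most $\varepsilon$. Around each $p$ place the open ball of radius $\varepsilon/(1+\sup|\phi^p|)$, where $\phi^p$ comes from Lemma 4.1. By separability, each of the Borel sets is covered by countably many balls with centres in that set. We obtain a countable Borel partition $B_1,B_2,\dots$ of $\mathcal P$, with points $p_i$ and functions $\phi^i=\phi^{p_i}$, such that
$$\sigma(p_i)\le\sigma(p)+\varepsilon,\qquad(1+\sup|\phi^i|)\,\|p-p_i\|\le\varepsilon\qquad\text{for }p\in B_i.$$
Lemma 4.1 at $p_i$ now gives
$$\|r-p\|\le\sigma(p)+3\varepsilon+\int\phi^i(r-p)\,d\mu\qquad\text{for }p\in B_i,\ r\in\mathcal P.\tag{4.1}$$
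Choose $m$ so that $\lambda\{x:f_x\notin B_1\cup\dots\cup B_m\}<\varepsilon$. Put $\psi(x,y)=\phi^i(y)$ if $f_x\in B_i$ with $i\le m$, and $\psi=0$ otherwise. Integrate (4.1) with $p=f_x$ and $r=g_x$. The exceptional $x$ contribute at most $2\varepsilon$. □

*Proof of Theorem 2.1(a).* On $A=\{g:d(f,g)>\Delta(f)+6\varepsilon\}$ we have $\langle\psi,g-f\rangle>\varepsilon$. Rescale $\psi$ and apply Lemma 3.3(b): the measure $\pi_A$ is negligible. □

**Lemma 4.2.** *The spread is identically zero for $\mathrm{Bin}(m,\theta)$ with fixed $m\ge2$, for the Poisson family, and for the translates $p_\theta=p(\cdot-\theta)$ of any density on the line.*

*Proof.* Fix a member $p$ of the family. It suffices to find a bounded $\phi$ for which $D(r)=\int\phi\,(r-p)\,d\mu$ is non-negative, and bounded away from 0 outside each neighbourhood of $p$. Indeed, $\int D\,d\nu\le\sup|\phi|\,\|\bar\nu-p\|$, so $\nu$ must concentrate at $p$ as $\bar\nu\to p$.

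In the binomial case, let $p$ have parameter $\theta_0$, and take
$$\phi(y)=\frac{y(y-1)}{m(m-1)}-\frac{2\theta_0y}{m}.$$
Then $D=(\theta-\theta_0)^2$. In the Poisson case, $\phi(y)=(-1)^y-2e^{-\theta_0}1\{y=0\}$ gives $D=(e^{-\theta}-e^{-\theta_0})^2$.

For translates, let $U(t)=t-\log(1+t)$ and $\phi=-U'(p)=-p/(1+p)$. Since $\int U(p_\theta)=\int U(p)<\infty$,
$$D(p_\theta)=\int\big[U(p_\theta)-U(p)-U'(p)(p_\theta-p)\big].$$
This is positive for $\theta\ne0$, by strict convexity, and is continuous in $\theta$. Also, for any positive $M,T$,
$$\int|\phi|p_\theta\le\int_{|y|\le T}p_\theta+M\int_{|y|>T}p+\int_{p>M}p.$$
So $\int|\phi|p_\theta\to0$ and $D(p_\theta)\to\int p^2/(1+p)>0$ as $|\theta|\to\infty$. Thus $D(p_\theta)$ is bounded away from 0 on $|\theta|>\varepsilon$, and $p_\theta\to p$ as $\theta\to0$. □

Since $\|p_\theta-p\|\ge D(p_\theta)$, convergence in the metric $d$ implies convergence in measure for location families.

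**Remark.** In the binomial test case, let $G$ have support $[0,1]$. Then (2.2) is consistent at *every* measurable success probability $f$. Only support needs checking. For $f'=\eta+(1-2\eta)f$, we have $K(f,f')\le-m\log(1-2\eta)$. Among functions with values in $[\eta/2,1-\eta/2]$, the map $g\mapsto K(f,g)$ is $L_1$-Lipschitz, and $\pi$ charges every $L_1$ neighbourhood of $f'$.

## 5. Inconsistency

We first show that a prior with no atom at $f$ eventually predicts worse than $f$ itself.

**Lemma 5.1.** *If $\rho$ is a finite measure with $\rho\{f\}=0$, then $R_N(\rho)\to0$ in $P_f$-probability.*

*Proof.* We may suppose $\rho$ has mass 1. Let $\psi_1,\psi_2,\dots$ be the indicators of a countable field generating the product $\sigma$-field. The sets
$$B_m=\{g:|\langle\psi_l,g-f\rangle|<1/m\text{ for }l\le m\}$$
decrease to $\{f\}$. By (3.2), $E_fR_N(\rho_{B_m})\le\rho(B_m)$, which is small for large $m$, uniformly in $N$. The rest of $\rho$ is negligible by Lemma 3.3(b). □

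**Lemma 5.2.** *Let $\lambda$ be non-atomic. Let $\rho_j$ be a prior on $\Theta_{k_j}$ with independent heights and mean function $m_j=\int g\,\rho_j(dg)$. Suppose $k_j\to\infty$, $d(m_j,f)\to0$ and $\int d(f,g)\,\rho_j(dg)\to a$. Then, as $j\to\infty$,*
$$R_N(\rho_j)\to1\text{ in }P_f\text{-probability, for each fixed }N,\tag{5.1}$$
$$\rho_j\{g:d(f,g)\le b\}\to0\text{ for each }b<a.\tag{5.2}$$

*Proof.* The $N$ covariates are almost surely distinct. So they occupy distinct cells of level $k_j$ with probability tending to 1. On that event $R_N(\rho_j)=L_N(m_j)$, by independence. Furthermore,
$$E_f|L_N(m_j)-1|\le E\sum_i\|(m_j)_{\xi_i}-f_{\xi_i}\|=N\,d(m_j,f).$$
This proves (5.1). Under $\rho_j$, the distance $d(f,g)$ is a sum of independent terms, one for each cell $s$, with values in $[0,2\lambda(s)]$. Its variance is at most $\sum_s\lambda(s)^2$, which tends to 0 because $\lambda$ is non-atomic. This proves (5.2). □

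**Lemma 5.3.** *Suppose priors $\rho_j$ satisfy (5.1) and (5.2) with $a>0$, and neither $\pi$ nor any $\rho_j$ has an atom at $f$. There are increasing sequences $j_i$ and $N_i$ such that*
$$\pi^*=(1-\eta)\pi+\eta\sum_{i\ge1}2^{-i}\rho_{j_i}$$
*has $\tilde\pi^*_{N_i}\{d(f,g)\le b\}\to0$ almost surely, for each $b<a$.*

*Proof.* Let $B_i=\{g:d(f,g)\le a(1-1/i)\}$. Given the earlier choices, use Lemma 5.1 to choose $N_i$ with
$$P_f\Big\{R_{N_i}\Big(\pi+\sum_{l<i}\rho_{j_l}\Big)>4^{-i}\Big\}<2^{-i}.$$
Then choose $j_i$ with
$$\rho_{j_i}(B_i)<8^{-i},\qquad P_f\{R_{N_i}(\rho_{j_i})<\tfrac12\}<2^{-i}.$$
The $B_i$ increase. By (3.2), the sum $\sum_{l\ge i}\int_{B_i}L_{N_i}\,d\rho_{j_l}$ therefore has expectation at most $2\cdot8^{-i}$. It exceeds $4^{-i}$ with probability at most $2\cdot2^{-i}$. By Borel–Cantelli, almost surely, for all large $i$,
$$\tilde\pi^*_{N_i}(B_i)\le\frac{2\cdot4^{-i}}{\eta\,2^{-i-1}}\to0.\qquad\square$$

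*Proof of Theorem 2.1(b).* Assume $\Delta(f)>0$, since otherwise there is nothing to prove. The metric $\|p-p'\|+|\sigma(p)-\sigma(p')|$ on $\mathcal P$ is bounded and separable, and has the original Borel sets. Approximate $f$ in this metric by a function with finitely many values, and then approximate its level sets by unions of cells. For each $j$, we get $k_j\ge j$ and $h\in\Theta_{k_j}$ with
$$d(h,f)<1/j,\qquad|\Delta(h)-\Delta(f)|<1/j.$$
For each cell $s$, definition (2.1) provides $\nu_s$ with
$$\|\bar\nu_s-h_s\|<1/j,\qquad\Big|\int\|r-h_s\|\,\nu_s(dr)-\sigma(h_s)\Big|<1/j.$$
Let $\rho_j$ make the heights independent with laws $\nu_s$. Then $d(m_j,f)<2/j$, and $\int d(f,g)\,d\rho_j$ is within $3/j$ of $\Delta(f)$. So Lemma 5.2 applies with $a=\Delta(f)$.

By (5.2), $\rho_j\{f\}\to0$. Deleting this atom and renormalizing, for large $j$, preserves (5.1) and (5.2), because $L_N(f)=1$. Now use Lemma 5.3. □

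*Proof of Theorem 2.2(b).* Take $\rho_j=\pi_j$. Its mean function is $f$, and it has no atom at $f$. Lemmas 5.2 and 5.3 apply with $a=\int\|r-\bar G\|\,G(dr)>0$. The resulting $\pi^*$ is hierarchical. □

## 6. Early and late theories

This section proves Theorem 2.2(a). Fix $\alpha>0$ and $0<\delta<1$. At stage $N$, call a cell *small* if its measure is below $1/(\alpha N)$. Let $S_{kN}$ be the union of the small cells of level $k$. These sets increase with $k$. Let $\kappa_N$ be the least $k$ with $\lambda(S_{kN})>\delta$, or infinity if there is none. Theories $k\ge\kappa_N$ are *late*, and the others are *early*.

**Lemma 6.1.** *Suppose $\lambda\{x:f_x=\bar G\}=0$, or else $\lambda$ is fair coin tossing and $f\not\equiv\bar G$. Then $\sum_{k\ge\kappa_N}w_k\pi_k$ is negligible.*

*Proof.* Only stages with $\kappa_N<\infty$ matter. Put $S=S_{\kappa_NN}$ and
$$\psi(x,y)=1_S(x)\operatorname{sign}\{\bar G(y)-f_x(y)\}.$$
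There is a $\beta>0$, not depending on $N$, with
$$\langle\psi,\bar G-f\rangle=\int_S\|\bar G-f_x\|\,\lambda(dx)\ge2\beta.$$
In the first case, this is because the integrand is positive almost everywhere and $\lambda(S)>\delta$. In the second case, $S=C_\infty$.

Under a late theory, $\langle\psi,g\rangle$ has mean $\langle\psi,\bar G\rangle$. It is a sum of independent terms indexed by cells $s\subset S$, bounded in absolute value by $\lambda(s)$. Since $\sum_{s\subset S}\lambda(s)^2\le1/(\alpha N)$, Hoeffding's inequality gives
$$\pi_k\{\langle\psi,g-f\rangle<\beta\}\le e^{-\alpha\beta^2N/2}\qquad\text{for all }k\ge\kappa_N.$$
Use Lemma 3.3(a) on this set and Lemma 3.3(b) on its complement. □

**Lemma 6.2.** *Assume (2.3), and let $A=\{g:d(f,g)>\varepsilon\}$. For suitable $\alpha$ and $\delta$, the restriction of $\sum_{k<\kappa_N}w_k\pi_k$ to $A$ is negligible.*

*Proof.* Write $u_l(p)=\int\phi_l\,p\,d\mu$. We claim there are $m<\infty$ and $\delta\in(0,1)$ such that every $g\in A$ satisfies
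$$\int|u_l(g_x)-u_l(f_x)|\,\lambda(dx)>5\delta\quad\text{for some }l\le m.\tag{6.1}$$
Otherwise, some sequence in $A$ makes these integrals tend to 0 for every $l$. Along a subsequence, all the integrands tend to 0 almost everywhere. Then (2.3) and bounded convergence give $d(f,g)\to0$, a contradiction.

Partition $C_\infty$ into Borel sets $D_1,\dots,D_M$ on which each $u_l(f_x)$, $l\le m$, varies by at most $\delta$. Put $\alpha=\delta^2/(16M)$, and take $N\ge1/\alpha$, so that $\kappa_N\ge1$.

There are at most $\alpha N$ disjoint sets, of total measure at least $1-\delta$, on each of which every function from an early theory is constant. If $\kappa_N$ is finite, take the cells of level $\kappa_N-1$ that are not small. If it is infinite, take the individual points outside $\bigcup_kS_{kN}$, each of which has mass at least $1/(\alpha N)$. Intersect these sets with the $D_i$, and call the intersections *pieces*.

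Let $\Psi_N$ consist of the functions $\tau(x)\phi_l(y)$, where $l\le m$, and $\tau$ equals $+1$ or $-1$ on each piece and vanishes elsewhere. For large $N$,
$$|\Psi_N|\le m2^{M\alpha N}\le e^{N\delta^2/16}.$$
Take $g\in A$ from an early theory, choose $l$ by (6.1), and put $v(x)=u_l(g_x)-u_l(f_x)$. Then $|v|\le2$, and $v$ varies by at most $\delta$ on each piece. On each piece, let $\tau$ agree in sign with $v$ at one point. Then $\tau v\ge|v|-2\delta$ throughout the piece. Consequently,
$$\langle\tau\phi_l,g-f\rangle=\int\tau v\,d\lambda\ge\int|v|\,d\lambda-4\delta>\delta.$$
Lemma 3.3(b) applies. □

Together, Lemmas 6.1 and 6.2 show that $\pi_A$ is negligible. This proves Theorem 2.2(a).

## 7. Estimating the posterior tails

From here on, the model is the location family (2.4). Theorem 2.1 will give convergence in measure, so the task is to prove uniform integrability. We begin with a single cell.

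**Lemma 7.1.** *There are a constant $B$ and a function $\omega(t)\to0$ as $t\to\infty$, depending only on $V$ and $G$, with the following property. If $\tilde G$ is the posterior from $G$ given $y_1,\dots,y_n$, with $n\ge1$, then for $t>0$,*
$$\int(|\theta|^q-t)^+\,\tilde G(d\theta)\le\omega(t)+\frac1n\sum_i\big(B+B|y_i|^q-t\big)^+.$$

*Proof.* Put $z=1+n^{-1}\sum_i|y_i|^q$ and $b=c_12^{-q}$. Choose a bounded interval $I$ with $G(I)\ge\frac12$. By (2.4) and the inequality $|y-\theta|^q\ge2^{1-q}|\theta|^q-|y|^q$, there is a constant $c_3$ such that
$$\frac1n\sum_iV(y_i-\theta)\ge2b|\theta|^q-c_3z\ \text{ for all }\theta,\qquad\frac1n\sum_iV(y_i-\theta)\le c_3z\ \text{ for }\theta\in I.$$
Let $B=2c_3/b$. Where $|\theta|^q\ge Bz$,
$$\frac{d\tilde G}{dG}(\theta)\le2\exp\{-n(2b|\theta|^q-2c_3z)\}\le2e^{-b|\theta|^q}.$$
That region contributes at most $\omega(t)=\sup_{v\ge t}2ve^{-bv}$. The rest contributes at most $(Bz-t)^+$, and convexity gives the stated bound. □

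Now we add over cells. Let $Z_i=h(\xi_i,Y_i)$, where $h\ge0$ and $\langle h,f\rangle<\infty$. Let $n_s$ be the number of subjects in cell $s$ at stage $N$. Let $\bar Z_s$ be their average $Z$, with $\bar Z_s=0$ for an empty cell.

**Lemma 7.2.** *There is an absolute constant $C^*$ such that, almost surely,*
$$\limsup_{N\to\infty}\ \sup_{k\ge0}\ \sum_{s\in C_k}\lambda(s)\bar Z_s\le C^*\langle h,f\rangle.$$

*Proof.* In the balanced design, every occupied cell has $\lambda(s)/n_s\le1/N$, so Lemma 3.1 suffices. Consider the random design. Let $M$ be the power of 2 with $2M\le N<4M$. Call a cell *sparse* if $1\le n_s<M\lambda(s)/4$. At any level, the cells that are not sparse contribute at most $16N^{-1}\sum_{i\le N}Z_i$.

Give a cell *rank* $j$ if $2^j\le M\lambda(s)<2^{j+1}$. A sparse cell has rank $j\ge2$ and fewer than $2^{j-1}$ subjects. Its contribution is at most $2^{j+1}/M$ times the sum of its $Z_i$.

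Fix $M$ and $j\ge2$. Let $A$ run over the cells of rank $j$, at all levels, that are maximal under inclusion. These are disjoint. Two disjoint cells of rank $j$ cannot fit inside $A$. So the rank-$j$ cells in $A$ form a chain, with at most one at each level. Their intersection $A'$ has $\lambda(A')\ge2^j/M$. If any cell in the chain is sparse, then $A'$ holds fewer than $2^{j-1}$ of the first $2M$ covariates.

To separate the counts from the responses, split the sample by parity. Let $I_A$ indicate that $A'$ holds fewer than $2^{j-1}$ of the $M$ covariates with even index $i\le2M$. Put $Z_i'=Z_i1\{Z_i\le M\}$ and
$$W_A=\sum_{i\le4M,\ i\text{ odd}}Z_i'1\{\xi_i\in A\},\qquad X_{Mj}=\frac{2^{j+1}}M\sum_AI_AW_A.$$
Define $X'_{Mj}$ in the same way, with odd and even interchanged. Over powers of 2, we have $\sum_M4M\,P_f\{Z_1>M\}<\infty$. So almost surely, for large $M$, truncation affects none of the first $4M$ terms. For all large $N$, then,
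$$\sup_k\sum_{s\in C_k}\lambda(s)\bar Z_s\le\frac{16}N\sum_{i\le N}Z_i+\sum_{j\ge2}(X_{Mj}+X'_{Mj}).\tag{7.1}$$

The Chernoff bound gives $EI_A\le e_j=\exp(-2^j/8)$. The family $\{I_A\}$ is independent of the family $\{W_A\}$. Hence
$$EX_{Mj}\le2^{j+2}e_j\,EZ_1.\tag{7.2}$$

For the variance, let $A$ and $B$ be distinct maximal cells. Given the count in $A'$, the conditional mean of $I_B$ is non-decreasing in that count, while $I_A$ is non-increasing. So $E(I_AI_B)\le EI_A\,EI_B$. Also $E(W_AW_B)=(1-\frac1{2M})EW_A\,EW_B$. The products $I_AW_A$ therefore have non-positive covariances. By the Cauchy–Schwarz inequality,
$$EW_A^2\le2M\{1+2M\lambda(A)\}\,E\{Z_1'^2;\xi_1\in A\}\le2^{j+4}M\,E\{Z_1'^2;\xi_1\in A\}.$$
It follows that $\operatorname{var}X_{Mj}\le2^{3j+6}e_j\,E(Z_1'^2)/M$. Adding standard deviations over $j$,
$$\operatorname{var}\sum_{j\ge2}X_{Mj}\le\frac{\text{const.}}M\,E\{Z_1^2;Z_1\le M\}.$$
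The right side is summable over powers of 2, since $EZ_1<\infty$. So $\sum_j(X_{Mj}-EX_{Mj})\to0$ almost surely, and likewise for $X'$. By (7.1) and (7.2), we may take $C^*=16+2\sum_{j\ge2}2^{j+2}e_j$. □

*Proof of Theorem 2.3(a).* We have $K(f,g)=\int J(g-f)\,d\lambda$, where
$$J(\theta)=\int\{V(y-\theta)-V(y)\}\,p(y)\,dy.\tag{7.3}$$
By (2.4), $J$ is continuous, vanishes at 0, and is $O(1+|\theta|^q)$. So for each $\eta>0$, $J(\theta)\le\eta+c_\eta|\theta|^q$. Step functions are dense in $L_q$, and $\pi$ charges every uniform neighbourhood of each step function. Thus $\pi$ supports $f$. By Theorem 2.1(a) and Lemma 4.2, the posterior concentrates near $f$ in measure. For each $t$, therefore,
$$\iint\min\{|g-f|^q,2^qt\}\,d\lambda\,\tilde\pi_N(dg)\to0\quad\text{almost surely}.\tag{7.4}$$

Given theory $k$ and the data, the heights are independent. An occupied cell has the posterior described in Lemma 7.1, and an empty cell keeps the law $G$. Let $h_t(x,y)=(B+B|y|^q-t)^+$. Lemma 7.2 is uniform in $k$, so whatever the posterior weights on the theories, almost surely
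$$\limsup_N\iint(|g|^q-t)^+\,d\lambda\,\tilde\pi_N(dg)\le\omega(t)+C^*\langle h_t,f\rangle+\int(|\theta|^q-t)^+\,G(d\theta).\tag{7.5}$$
The right side tends to 0 as $t\to\infty$, because $f$, the errors and $G$ have finite $q$th moments. Finally,
$$|g-f|^q\le\min\{|g-f|^q,2^qt\}+2^{q-1}\big\{(|g|^q-t)^++(|f|^q-t)^+\big\}.$$
Integrate, use (7.4) and (7.5), and let $t\to\infty$ through the integers. □

*Proof of Theorem 2.3(b).* The proof of (7.4) used no moment of $G$. The spread is zero and $G$ is not a point mass, so $\bar G\notin\mathcal P$. Apply Lemma 6.1 with $\alpha=1$ and $\delta=\frac12$. For $N=2^n$ we have $\kappa_N=n+1$, so the posterior weight on theories $k>n$ tends to 0.

Theories $k\le n$ have no empty cells. For the posterior conditioned on $k\le n$, therefore, (7.4) holds, and so does (7.5) without its last term. The preceding argument shows that this conditioned posterior concentrates at $f$ in $L_q$. Hence so does $\tilde\pi_N$. □

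## 8. An example with heavy tails

This section proves Theorem 2.3(c). The function $f$ will have fine detail that draws the posterior to a high level while many cells at that level are still empty. Let $r_k(x)=2x_k-1$, where $x_k$ is the $k$th bit, and take
$$f=\sum_{j\ge1}a_jr_{k_j}.$$

The amplitudes are chosen first. The function $H(\theta)=\int\tanh(y+\theta)\,p(y)\,dy$ has derivative at least some $c_0>0$ on $[-1,1]$. Start with $a_1=\frac12$. Given $a_j$, put $\gamma_j=(c_0a_j)^2/16$. With $J$ as in (7.3), choose $b_j\in(0,a_j]$ so that
$$J(\theta)\le2^{-j}\gamma_j\quad\text{for }|\theta|\le2b_j,$$
and put $a_{j+1}=b_j/2$. Then $\sum_ja_j\le1$ and $\sum_{l>j}a_l\le b_j$. In particular, $f$ is continuous and $|f|\le1$.

Fix $D$ such that $w_k\ge\exp(-D2^k)$ for infinitely many $k$. By full support and compactness,
$$\beta_j=\inf_{|\theta|\le1}G[\theta-b_j,\theta+b_j]>0.$$
Choose a positive integer $M_j$ with $M_j\gamma_j/4\ge D+\log(1/\beta_j)$. None of these choices involves the levels. Now choose $k_1<k_2<\cdots$ so that, with $N_j=M_j2^{k_j}$, the following hold.

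(i) We have $w_{k_j}\ge\exp(-D2^{k_j})$ and $N_j\gamma_j\ge2^j$.

(ii) With probability at least $1-2^{-j}$, the fraction of level-$k_j$ cells that are empty at stage $N_j$ is at least $\frac12e^{-M_j}$.

(iii) For every integer $v\ge2^{k_j-1}e^{-M_j}$, the average of $|\theta|^q$ over $v$ independent draws from $G$ exceeds $2e^{M_j}j^q$ with probability at least $1-1/j$.

Condition (ii) can be met because, with $M2^k$ subjects, the empty fraction has mean tending to $e^{-M}$ and variance tending to 0 as $k\to\infty$. Condition (iii) can be met by the law of large numbers, the $q$th moment being infinite.

**Lemma 8.1.** *At stage $N_j$, the posterior weight on theories $k<k_j$ tends to 0 almost surely.*

*Proof.* Let $\psi_j(x,y)=-r_{k_j}(x)\tanh y$. If $g\in\Theta_k$ with $k<k_j$, then $\langle\psi_j,g\rangle=0$. Pairing sequences that differ only in bit $k_j$ gives
$$\langle\psi_j,f\rangle=-\int r_{k_j}H(f)\,d\lambda\le-c_0a_j.$$
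By (3.3) and (i), except with probability at most $2\exp(-2^j)$,
$$R_{N_j}\Big(\sum_{k<k_j}w_k\pi_k\Big)\le e^{-N_j\gamma_j}.$$

Let $B_j$ be the set of $g\in\Theta_{k_j}$ uniformly within $b_j$ of the $j$th partial sum of $f$. On $B_j$ we have $K(f,g)\le2^{-j}\gamma_j$, and
$$\pi(B_j)\ge w_{k_j}\beta_j^{2^{k_j}}\ge e^{-N_j\gamma_j/4}.$$
Use Lemma 3.2(b) with $t=N_j\gamma_j/4$. Except with probability at most $8\cdot2^{-j}$, we get $R_{N_j}(\pi)\ge e^{-N_j\gamma_j/2}$. By Borel–Cantelli, the weight in question is eventually at most $e^{-N_j\gamma_j/2}$. □

Almost surely, the event in (ii) occurs for all large $j$. The empty fraction is then at least $\frac12e^{-M_j}$ at every level $k\ge k_j$. Under the posterior for such a theory, the heights on the empty cells are independent with law $G$. By (iii), these cells alone make $\|g\|_q^q>j^q$ with posterior probability at least $1-1/j$. With Lemma 8.1, this proves Theorem 2.3(c).

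## 9. Extensions and limits

The proof of Theorem 2.1(a) makes no use of the binary covariates. With the random design, it applies on any standard Borel covariate space, and so covers Gaussian process, tree and network priors whenever they support $f$.

In Theorem 2.3(a), the heights may have different laws $G_{ks}$, provided they are independent and $|\theta|^q$ is uniformly integrable under these laws. The conclusion then holds at every $f$ in the $L_q$ support of $\pi$. Indeed, one interval $I$ serves for all the laws in Lemma 7.1, and the last term of (7.5) is replaced by a supremum.

Theorem 2.2 leaves open the case where $\lambda$ is not fair coin tossing and $f_x=\bar G$ on a set of measure strictly between 0 and 1. We have not treated rates of convergence, or the results of Diaconis and Freedman (1998) on order selection and flat priors.

## References

Balder, E.J. (1986) On weak convergence implying strong convergence in $L_1$-spaces. *Bull. Austral. Math. Soc.*, **33**, 363–368.

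Bariletto, N., Flores, B. and Walker, S.G. (2025) Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

Bariletto, N. and Walker, S.G. (2026) Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A. (1988) The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, Department of Statistics, University of Illinois.

Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Choi, T. and Schervish, M.J. (2007) On posterior consistency in nonparametric regression problems. *J. Multivariate Anal.*, **98**, 1969–1987.

Coram, M. and Lalley, S.P. (2006) Consistency of Bayes estimators of a binary regression function. *Ann. Statist.*, **34**, 1233–1269.

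Diaconis, P. and Freedman, D. (1993) Nonparametric binary regression: a Bayesian approach. *Ann. Statist.*, **21**, 2108–2137.

Diaconis, P. and Freedman, D. (1995) Nonparametric binary regression with random covariates. *Probab. Math. Statist.*, **15**, 243–273.

Diaconis, P. and Freedman, D. (1998) Consistency of Bayes estimates for nonparametric regression: normal theory. *Bernoulli*, **4**, 411–444.

Ghosal, S., Ghosh, J.K. and Ramamoorthi, R.V. (1999) Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.*, **27**, 143–158.

Ghosal, S. and van der Vaart, A. (2007) Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, **35**, 192–223.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer-Verlag.

Han, Q. (2017) Oracle posterior contraction rates under hierarchical priors. arXiv:1704.07513.

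Rosa, P. (2025) $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

Rzeżuchowski, T. (1989) Strong convergence of selections implied by weak. *Bull. Austral. Math. Soc.*, **39**, 201–214.

Schwartz, L. (1965) On Bayes procedures. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **4**, 10–26.

Stone, C.J. (1977) Consistent nonparametric regression (with discussion). *Ann. Statist.*, **5**, 595–645.

van der Pas, S. and Ročková, V. (2017) Bayesian dyadic trees and histograms for regression. arXiv:1708.00078.

Visintin, A. (1984) Strong convergence results related to strict convexity. *Comm. Partial Differential Equations*, **9**, 439–466.

Walker, S. (2004) New approaches to Bayesian consistency. *Ann. Statist.*, **32**, 2028–2043.

Xie, F., Jin, W. and Xu, Y. (2017) A theoretical framework for Bayesian nonparametric regression. arXiv:1712.05731.
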